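# Short-term Synaptic Depression Can Restore a Retrieved Memory after All Neuronal States Are Lost

Claude

*Autonomous unpublished manuscript*

## abstract

A network that holds a memory pattern depresses the synapses of its active neurons. This leaves a negative image of the pattern in the synaptic resources. We ask whether the network can use this image to correct errors. We study a synchronous binary associative memory with the covariance rule, synaptic depression and uniform inhibition. All results concern a sufficiently small but positive loading rate. First, we silence the network for $D$ steps. Let the pattern firing rate be $f<1/2$, and let the release fraction $U$ and the recovery time $\tau$ satisfy $U+1/\tau<1$. We prove that the pattern returns for an open set of thresholds and inhibition strengths if and only if $\tau U(1-f)(1-1/\tau)^D>1$. Next, we add a uniform excitatory coupling and let the common threshold fluctuate randomly. For $f\le1/5$ and sufficiently strong and slow depression, we prove that a suitably tuned network returns to its pattern from every one of the $2^N$ neuronal states, including the other stored patterns. The failure probability and the fraction of residual errors can be made arbitrarily small.

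## 1 Introduction

The activity of a cortical circuit can be disturbed while the circuit holds a memory. A disturbance may silence the neurons or impose unrelated activity on them. Synaptic resources change more slowly than neuronal states. They are consumed by spikes and recover gradually (Abbott et al., 1997; Tsodyks and Markram, 1997). Therefore, a brief disturbance leaves them almost intact.

Matsumoto et al. (2005) studied error correction in an associative memory model with synaptic depression and inhibition. They observed that the depression leaves the steady states unchanged when the threshold is rescaled. Their simulations showed that it enlarges the basins of attraction and cooperates with the inhibition. Other works have examined how the depression affects the capacity, the basins and the spurious states (Bibitchkov et al., 2002; Torres et al., 2002; Murata et al., 2014). Recently, Hara and Kabashima (2026) found that online Hebbian plasticity also enlarges the basins.

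Matsumoto et al. measured the basins with all synapses initially at rest. When the initial synapses are the same for all memories, the basins are disjoint. Then the number of errors that can always be corrected is at most half the distance between two patterns. The rigorous error-correction theory for fixed synapses (Newman, 1988; Komlós and Paturi, 1988) is subject to the same limit.

However, the synapses are not at rest when an error hits a memory that has already been retrieved. We ask how large the basin is when the resources are those left by the memory itself. The limit above does not apply to this question.

Synaptic facilitation is known to carry a memory through a silent period, because it favors the neurons that were active (Mongillo et al., 2008; see also Khanjanianpak and Valizadeh, 2026, on transient synaptic memory). The depression favors the neurons that were *not* active, and its familiar effect is to drive the network away from a pattern (Pantic et al., 2002). The closest result known to us is that adaptation can make a percept repeat after an interruption, in a model of two stimulus-driven populations (Noest et al., 2007). We know of no earlier result on recovery from arbitrary states in a network that stores extensively many patterns.

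We show that the network can read the negative image by inverting it twice. The complement of the pattern fires first. It exhausts its own resources while the pattern neurons recover, and the inhibition then switches it off. The next burst of activity selects the pattern. At a small loading rate, we obtain an exact condition for this recovery from silence in the model of Matsumoto et al. (Theorem 1). We extend it, under a stronger condition, to disturbances unrelated to the other memories (Theorem 2). For sparse patterns and strong, slow depression, a uniform excitatory coupling and a fluctuating threshold extend it to all states, with probability close to one (Theorem 3).

Section 2 defines the model, and section 3 gives mean-field equations with error bounds. Sections 4, 5 and 6 prove the three theorems. Section 7 discusses their scope.

## 2 Model

The network has $N$ neurons with states $s_i(t)\in\{0,1\}$ and resources $x_i(t)$. They are updated synchronously:

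$$s_i(t+1)=\Theta\Big(\sum_{j\ne i}\big(\tilde J_{ij}+\tfrac cN\big)x_j(t)s_j(t)-g\big(\langle s(t)\rangle-f\big)-\hat\theta\Big),\tag{1}$$

$$x_j(t+1)=x_j(t)+\frac{1-x_j(t)}{\tau}-Ux_j(t)s_j(t).\tag{2}$$

Here $\Theta(h)$ is $1$ for $h\ge0$ and $0$ otherwise, and $\langle\cdot\rangle$ is the average over neurons. The inhibition has strength $g\ge0$. We write $\|\phi\|_1=\langle|\phi|\rangle$ and $\|\phi\|_2=\langle\phi^2\rangle^{1/2}$. Products of vectors are taken componentwise.

The patterns $\xi^1,\dots,\xi^p$ have independent components, equal to $1$ with probability $f<1/2$ and to $0$ otherwise. The weights are

$$\tilde J_{ij}=\frac1N\sum_{\nu=1}^p\eta_i^\nu\eta_j^\nu,\qquad \eta_i^\nu=\frac{\xi_i^\nu-f}{\sqrt{f(1-f)}}.$$

We assume $1\le p\le\alpha N$. The case of $c=0$ and a constant threshold $\hat\theta$ is the model of Matsumoto et al. (2005).

We put

$$\gamma=\tau U,\qquad\Gamma=1+\gamma,\qquad a=1-\frac1\tau,\qquad b=a-U=1-\frac\Gamma\tau .$$

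Throughout, $U>0$, $\tau>1$ and $b>0$. We measure the resources by $z_j=\Gamma x_j-1$. Then equation (2) becomes

$$z_j(t+1)=\begin{cases}b\,z_j(t)&(s_j(t)=1),\\ a\,z_j(t)+U&(s_j(t)=0).\end{cases}\tag{3}$$

The interval $[0,\gamma]$ is invariant, and we always take $z_j$ in it. The rescaled output of the neurons is $y=(1+z)s$.

One stored pattern $\xi=\xi^\mu$ is called the target. A network held at $\xi$ develops the resources

$$z^\xi=\gamma(\mathbf 1-\xi),$$

which we call the *trace* of $\xi$. A statement holds *with high probability* if the probability, over the patterns, that it holds for all targets at once tends to $1$ as $N\to\infty$.

## 3 Mean-field Equations with Error Bounds

The target divides the neurons into class $1$, where $\xi_i=1$, and class $0$. Let $[\phi]_k$ be the average of $\phi$ over class $k$. We write

$$r_k=[s]_k,\qquad r=fr_1+(1-f)r_0,\qquad u=[z]_1,\qquad v=[z]_0 .$$

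The rescaled effective threshold is $\vartheta(r)=\Gamma\big(\hat\theta+g(r-f)\big)$. The mean net input to class $k$ is

$$H_k=(k-f)\big([y]_1-[y]_0\big)+c\big(f[y]_1+(1-f)[y]_0\big)-\vartheta(r).\tag{4}$$

The cross-talk from the other patterns is measured by the seminorms

$$W(\phi)=\Big(\sum_{\nu\ne\mu}\langle\eta^\nu\phi\rangle^2\Big)^{1/2},\qquad V(\phi)=W(\xi\phi)+W\big((\mathbf 1-\xi)\phi\big).$$

We cannot assume that the cross-talk is Gaussian, because a disturbance may depend on all the patterns. The next lemma holds uniformly over states. A prime denotes the value at the next time step.

**Lemma 1.** *There is $C=C(f,\gamma,c,g)$ such that, for small $\alpha$ and $\Delta=C\sqrt\alpha$, the following hold with high probability.*

*(i) We have $|\langle\xi\rangle-f|\le\Delta$. If $\phi$ and $\psi$ have components in $[-\Gamma,\Gamma]$ and $\psi$ is constant on each class, then $W(\phi)\le\|\phi-\psi\|_2+\Delta$.*

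*(ii) For every $(s,z)$, every threshold and $k=0,1$,*

$$\mathrm P(H_k+Z\ge\Delta)-\Delta\;\le\; r_k'\;\le\;\mathrm P(H_k+Z\ge-\Delta)+\Delta .$$

*Here $Z=\sum_{\nu\ne\mu}\langle\eta^\nu y\rangle\hat\eta^\nu$, and $\mathrm P$ refers only to new independent variables $\hat\eta^\nu$ distributed as $\eta_i^\nu$.*

We work on this event from now on. The variable $Z$ has mean $0$ and standard deviation $W=W(y)$. For $\kappa>0$ it satisfies

$$\mathrm P(\pm Z\ge\kappa)\le\exp(-f\kappa^2/W^2),\tag{5}$$

$$\mathrm P(\pm Z\ge\kappa)\le\frac{W^2}{W^2+\kappa^2},\tag{6}$$

$$\mathrm P\big(Z\ge\sqrt f\,W/4\big)\ge f/16\qquad(f\le1/3).\tag{7}$$

We call $\mathbf 0$, $\mathbf 1$, $\xi$ and $\bar\xi=\mathbf 1-\xi$ the *pure states*. A *reduced orbit* $(s^*,z^*)$ starts from a pure state and neglects the cross-talk. Class $k$ takes the value $\Theta(H_k^*)$ at the next step, and $z^*$ follows equation (3). Only the class averages $u,v$ of $z^*$ affect $s^*$. The *margin* of the orbit is $\inf_{t,k}|H_k^*(t)|$.

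**Lemma 2.** *There is $C_1=C_1(f,\gamma,c,g)$ with the following property. Consider a true orbit and a reduced orbit with the same sequence of thresholds and the same $z(0)$. Suppose that the reduced orbit has margin at least $\kappa$, and that $\lambda\in(0,1)$ satisfies*

$$C_1\lambda\le\kappa,\qquad\exp\Big(-\frac{\kappa^2}{C_1\big(V(z(0))^2+\lambda\big)}\Big)+\Delta\le\lambda .\tag{8}$$

*If $\|s(0)-s^*(0)\|_1\le\lambda$, then $\|s(t)-s^*(t)\|_1\le\lambda$ for all $t$.*

For fixed $\kappa$, condition (8) holds for every small $\lambda$, provided that $\alpha$ and $V(z(0))$ are then small enough. The two lemmas and inequalities (5)–(7) are proved in the appendix.

## 4 Recovery from Silence

In sections 4 and 5, we take $c=0$ and a constant threshold. Equation (4) gives the following inputs.

| state | $H_1$ | $H_0$ |
|---|---|---|
| $\mathbf 0$ | $-\vartheta(0)$ | $-\vartheta(0)$ |
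| $\mathbf 1$ | $(1-f)(u-v)-\vartheta(1)$ | $f(v-u)-\vartheta(1)$ |
| $\bar\xi$ | $-(1-f)(1+v)-\vartheta(1-f)$ | $f(1+v)-\vartheta(1-f)$ |
| $\xi$ | $(1-f)(1+u)-\vartheta(f)$ | $-f(1+u)-\vartheta(f)$ |

Let $z(0)=z^\xi$. We force $s(0)=\dots=s(D-1)=\mathbf 0$, where $D\ge1$, and then release the network.

At first, we describe the mechanism. If $\vartheta(0)<0$, the lack of inhibition makes all neurons fire. This burst selects the class with more resources, which is $\bar\xi$. The state $\bar\xi$ is dense and receives strong inhibition, so it collapses when its synapses are depressed. Meanwhile the target neurons have recovered. A second burst therefore selects $\xi$:

$$\mathbf 0\to\mathbf 1\to\bar\xi\to\cdots\to\bar\xi\to\mathbf 0\to\mathbf 1\to\xi .\tag{9}$$

We say that the network *recovers* if there is a time $T$ with the following property. For every $\varepsilon>0$ and all small $\alpha$, with high probability $\|s(t)-\xi\|_1\le\varepsilon$ for all $t\ge T$. We say that it *fails* if, for some $\varepsilon>0$ and all small $\alpha$, with high probability $\|s(t)-\xi\|_1>\varepsilon$ for infinitely many $t$.

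**Theorem 1.** *Let $c=0$, $f<1/2$ and $b>0$, and let the network be silenced for $D$ steps.*

*(a) If $\gamma(1-f)a^D>1$, it recovers for a nonempty open set of positive pairs $(g,\hat\theta)$.*

*(b) If $\gamma(1-f)a^D\le1$, it fails for almost every $(g,\hat\theta)\in[0,\infty)\times\mathbb R$.*

*(c) If $g=0$, it fails for all but countably many $\hat\theta$, whatever the value of $\gamma$.*

*Proof.* (a) We specify the affine function $\vartheta$ by a small negative value $\vartheta(0)$ and by $\vartheta(1-f)=f(1+\zeta)$. Here $\zeta>0$ is small and is not of the form $\gamma b^n$. These choices form an open set. The function $\vartheta$ is close to $r\mapsto fr/(1-f)$. Hence $g>0$ and

$$0<\vartheta(f)<1-f,\qquad0<\vartheta(1)<f\gamma a^D .\tag{10}$$

By the first condition, $\xi$ is absorbing for the reduced orbit, with inputs bounded away from zero.

At time $D$ the state is $\mathbf 1$ and $v-u=\gamma a^D$. By (10), the next state is $\bar\xi$, with $v=b\gamma$.

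For later use, consider any entry into $\bar\xi$ with $v\ge b^2\gamma$. In this state $H_1<0$ and $H_0=f(v-\zeta)$. Since $v$ is multiplied by $b$ at each step, the orbit moves to $\mathbf 0$ after a finite number $n$ of steps. This number tends to infinity as $\zeta\to0$, uniformly over such entries. On arrival at $\mathbf 0$, we have $u\ge\gamma(1-a^n)$ and $v\le\gamma a^n$. One step later the state is $\mathbf 1$, and

$$u-v\ge a\gamma(1-2a^n).$$

For small $\zeta$ we have $(1-f)(1-2a^n)>f$. Since $\vartheta(1)<fa\gamma$, it follows that $H_1>0>H_0$. Thus the reduced orbit is (9), and its margin is positive. The resources at release are constant on each class, so $V(z)\le2\Delta$. Lemma 2 proves (a).

(b), (c) Along finite sequences of pure states, $(u,v)$ takes only countably many values. We discard the parameters for which an entry of the table vanishes at one of these values. We also discard those with $\vartheta(1)=0$ or $\vartheta(1-f)=f$. This removes countably many lines, or countably many points if $g=0$.

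If $\vartheta(0)>0$, the network remains silent.

Suppose that $\vartheta(f)\notin[-f,1-f]$ and that $\|s(t)-\xi\|_1\le\varepsilon$ for all large $t$. By inequality (15) in the appendix, eventually $\|z-z^\xi\|_1=O(\varepsilon)$. Then $H_k=k-f-\vartheta(f)+O(\varepsilon)$ and $W=O(\sqrt\varepsilon+\Delta)$. One of the two inputs has the wrong sign. By (5), most of that class is wrong at the next step. This is a contradiction for small $\varepsilon$ and $\alpha$.

It remains to consider $\vartheta(0)<0$ and $-f\le\vartheta(f)\le1-f$. While the reduced orbit stays in $\{\mathbf 0,\mathbf 1\}$, the difference $v-u$ is multiplied by $a$ or $b$. It remains positive, so $H_0\ge H_1$. Hence the orbit can leave this set only through $\bar\xi$. There are two cases.

- If $\vartheta(1-f)<f$, then $\bar\xi$ is absorbing. Indeed, $H_0\ge f-\vartheta(1-f)>0$. Also $H_1\le-(1-2f)$, because $\vartheta(1-f)\ge\vartheta(f)\ge-f$. Only this case occurs when $g=0$.
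- If $\vartheta(1-f)>f$, the identity $\vartheta(1-f)=f\vartheta(0)+(1-f)\vartheta(1)$ gives $\vartheta(1)>f/(1-f)$. Under the assumption of (b), this exceeds $f(v-u)$ at all times $t\ge D$. The orbit alternates between $\mathbf 0$ and $\mathbf 1$.

Thus the reduced orbit never reaches $\xi$. Its margin is positive. This is clear if it is absorbed at $\bar\xi$. Otherwise $v-u\to0$, and the inputs accumulate only at the nonzero values $-\vartheta(0)$ and $-\vartheta(1)$. Lemma 2 shows that the network fails. ∎

As an example, take $f=0.1$, $\tau=5$ and $U=0.5$. The longest silence that can be bridged is $D=3$. With $\vartheta(r)=0.125r-0.0025$, the reduced orbit is as follows.

| $t$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| state | $\mathbf 1$ | $\bar\xi$ | $\bar\xi$ | $\bar\xi$ | $\mathbf 0$ | $\mathbf 1$ | $\xi$ |
| $u$ | 1.220 | 0.366 | 0.793 | 1.134 | 1.407 | 1.626 | 0.488 |
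| $v$ | 2.500 | 0.750 | 0.225 | 0.068 | 0.020 | 0.516 | 0.155 |

Both the depression and the inhibition are needed for this recovery. The values $\gamma\le1$ simulated by Matsumoto et al. (2005) do not satisfy the condition in (a).

## 5 Basins of Attraction

Next, we overwrite the neuronal state for one step and keep $z(0)=z^\xi$. The overlap of the new state with the target is $r_1-r_0$, up to $O(\Delta)$. The following theorem allows this overlap to be negative.

**Theorem 2.** *Let $c=0$, $f<1/2$, $b>0$ and $\gamma(1-f)a^2>1+aU$. For each $(g,\hat\theta)$ in a nonempty open set, and almost every point of $[0,1]^2$, there is a time $T$ with the following property. For every $\varepsilon>0$ there are $\delta,\alpha>0$ such that, with high probability,*

$$\|s(t)-\xi\|_1\le\varepsilon\quad\text{for all }t\ge T$$

*whenever $z(0)=z^\xi$, the rates $(r_1,r_0)$ of $s(0)$ are within $\delta$ of that point, and $V(s(0))\le\delta$.*

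The last condition says that the disturbance is not a cue for other memories. Random disturbances satisfy it at a small loading rate. If the neurons are set independently with class-dependent probabilities, each overlap entering $V$ has variance at most $1/(fN)$. Lemma 1(i) then gives $\mathrm E\,V(s(0))=O(\sqrt\alpha)$.

*Proof.* Choose $\vartheta$ as in Theorem 1(a) with $D=1$. The value $A=\vartheta(1)/f$ is close to $1/(1-f)$, so we may also assume $a(a\gamma-UA)>A$.

Outside two lines in the square, both initial inputs are nonzero. Moreover, $W(y(0))\le\Gamma\delta$. By (5), $s(1)$ is as close to a pure state as we wish when $\delta$ and $\alpha$ are small.

The vector $z(1)$ equals $U(1-s(0))$ on class $1$ and $\gamma-U\Gamma s(0)$ on class $0$. Hence $V(z(1))=O(\delta+\Delta)$. With $M=r_1-\Gamma r_0$, at time $1$ we have

$$v\ge b\gamma,\qquad v-u=a\gamma+UM .$$

We follow the reduced orbit from time $1$. If its state is $\xi$, it stays there. If its state is $\mathbf 0$, then $H_0(0)=-fM-\vartheta(r)<0$, so $M>-A$. If its state is $\mathbf 1$, then $H_1(0)>0$, so $M>\vartheta(0)/(1-f)>-A$.

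In the last two cases the orbit is at $\mathbf 1$ by time $2$, with $v-u\ge a(a\gamma-UA)>A$. It then moves to $\bar\xi$. Thus every orbit that does not start at $\xi$ enters $\bar\xi$ with $v\ge b^2\gamma$. The proof of Theorem 1(a) takes it to $\xi$.

The equality $v=\zeta$ occurs along the way for only countably many $r_0$. For all other $r_0$ the margin is positive, and it remains so under a small change of the rates. Lemma 2 completes the proof. ∎

Some restriction on the disturbance is necessary in this model. Take $p=2$, $z(0)=z^{\xi^1}$ and $s(0)=\xi^2$. As long as the state is $\xi^2$, the rescaled synaptic input tends, as $N\to\infty$ and uniformly in $t$, to

$$(\xi_i^2-f)\big(1+(1-f)\gamma b^t\big)-(\xi_i^1-f)f\gamma b^t .$$

This is at least $1-f$ where $\xi_i^2=1$, and at most $-f$ elsewhere. Throughout the stability range $-f<\vartheta(f)<1-f$, the intruding pattern therefore remains forever.

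## 6 Excitatory-Inhibitory Network with a Fluctuating Threshold

We now remove all restrictions on the disturbed state. We take

$$c=1,\qquad g=\frac2\Gamma,\qquad\hat\theta(t)=\frac{2f-\omega_t}{\Gamma},\tag{11}$$

where the $\omega_t$ are independent and uniform on $[\sigma,2f-\sigma]$. They are common to all neurons and independent of the patterns. Equation (4) becomes

$$H_k=[y]_k-2r+\omega_t .$$

Each class excites itself, and the two classes compete through the inhibition.

| state | $H_1$ | $H_0$ |
|---|---|---|
| $\mathbf 0$ | $\omega_t$ | $\omega_t$ |
| $\mathbf 1$ | $u-1+\omega_t$ | $v-1+\omega_t$ |
| $\bar\xi$ | $-2+2f+\omega_t$ | $v-1+2f+\omega_t$ |
| $\xi$ | $1+u-2f+\omega_t$ | $-2f+\omega_t$ |

For every value of $\omega_t$, silence is unstable and $\xi$ is absorbing.

The idea is that cross-talk now helps the recovery. A state with little cross-talk is rounded to a pure state. A state with much cross-talk activates some neurons outside the target. These neurons have full resources, so they ignite $\bar\xi$. In both cases the network joins the route (9).

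**Theorem 3.** *Let $0<f\le1/5$. For every sufficiently large $\gamma$ there is $\sigma\in(0,f/2)$ for which the network (11) has the following properties.*

*(a) For every $\varepsilon>0$ and every sufficiently large $\tau$, with $U=\gamma/\tau$, there is $\alpha>0$ such that the following holds with high probability. For every $s(0)\in\{0,1\}^N$ and every $z(0)$ with $\|z(0)-z^\xi\|_2\le\tau^{-2/3}$,*

$$\mathrm{Prob}_\omega\big[\,\|s(t)-\xi\|_1\le\varepsilon\ \text{ for all }t\ge\tau\,\big]\ge1-\varepsilon .\tag{12}$$

*(b) Fix $m>0$. The same conclusion holds, with the lower bound on $\tau$ depending also on $m$, for every initial condition with*

$$r_1-r_0\ge m,\qquad r_0\le\tfrac12,\qquad V(s(0))\le\tau^{-2/3},\qquad z(0)=\gamma(\mathbf 1-s(0)).$$

In (a), the state may be chosen with full knowledge of the patterns, but not of the future thresholds. Part (b) shows that the network is still content-addressable. Its initial resources are those produced by holding a cue for a long time, and the overlap $m$ of the cue can be any positive constant.

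*Proof.* We choose $\gamma$ large depending on $f$, then $\sigma$ small, then $\tau$ large. Finally, we choose $\alpha$ so that $\Delta\le\tau^{-3}$. The symbols $O(\cdot)$ and $o(1)$ refer to $\tau\to\infty$ and are uniform over initial conditions. Steps 1–5 prove (a).

One step changes each $z_j$ by at most $\gamma\Gamma/\tau$. Hence $\|z(t)-z^\xi\|_2=O(\tau^{-2/3})$ for $t\le\tau^{1/3}$. During this period, up to errors $O(\tau^{-2/3})$,

$$H_1=r_1-2r+\omega_t,\qquad H_0=\Gamma r_0-2r+\omega_t,\qquad W\le W_0,\tag{13}$$

where

$$W_0^2=fr_1(1-r_1)+(1-f)\Gamma^2r_0(1-r_0).$$

The bound on $W$ is Lemma 1(i), with $\psi$ equal to $r_1$ on class $1$ and to $\Gamma r_0$ on class $0$. Steps 1–3 take place in this period. We measure the distance from the pure states by $d=\max_k\min(r_k,1-r_k)$.

**Step 1. If $d\le\sigma^3$, then $d\le\tau^{-2}$ after $O(\log\tau)$ steps, for all thresholds.**

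At $(u,v)=(0,\gamma)$, every entry of the table has modulus at least $\sigma$. By (13), for small $\sigma$,

$$|H_k|-\Delta\ge\sigma-(\Gamma+2)\sigma^3-o(1)\ge\sigma/2,\qquad W^2\le2\Gamma^2\max(d,1/\tau).$$

Inequality (5) gives

$$d'\le\exp\Big(-\frac{f\sigma^2}{8\Gamma^2\max(d,1/\tau)}\Big)+\Delta .$$

If $1/\tau\le d\le\sigma^3$, then $\sigma^2/d\ge d^{-1/3}$, so $d'\le d/2$ for small $\sigma$. If $d<1/\tau$, then $d'\le\tau^{-2}$.

**Step 2. If $r_0\ge f/20$, then $d\le\sigma^3$ after $O(1)$ steps, for all thresholds.**

Put $q=1-r_0$. Choose $q_1\in(0,1/200]$, depending only on $f$, such that $e^{-f/(4x)}\le x/10$ for $0<x\le2q_1$. By (6) and (13),

$$q'\le\frac{W_0^2}{W_0^2+(\Gamma r_0-2)^2}+o(1).$$

As $\gamma\to\infty$, the fraction converges, uniformly for $r_0\ge f/20$, to

$$\frac{(1-f)q}{1-fq}\le q-fq(1-q).$$

For large $\gamma$, the value $q$ therefore decreases by at least $f^2q_1/40$ per step until $q\le q_1$.

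Now let $q\le q_1$, and put $S=fr_1+\Gamma^2q$. Then $W_0^2\le S\le2q_1\Gamma^2$ for large $\gamma$. The inputs in (13) satisfy

$$H_0\ge\Gamma/2,\qquad H_1\le-1+2f+2q\le-0.59 .$$

We apply (5) to class $0$ and (6) to class $1$:

$$q'\le e^{-f\Gamma^2/(4S)}+o(1)\le\frac{S}{10\Gamma^2}+o(1),\qquad r_1'\le3S+o(1).$$

Thus $q'\le q_1$ and $S'\le0.7S+o(1)$. After $O(1)$ steps we have $S\le f\sigma^3$, which implies $d\le\sigma^3$.

**Step 3. From any state, with probability at least $\sigma$, the next state has $r_0\ge f/20$ or $d\le\sigma^3$.**

The value $W$ is determined before $\omega_t$ is drawn. Suppose first that $W\ge12\sigma/\sqrt f$. The event $\omega_t\ge2f-2\sigma$ has probability at least $\sigma$. On this event, (13) gives $H_0\ge-2\sigma-o(1)$. By (7), $\mathrm P(Z\ge3\sigma)\ge f/16$. Hence $r_0'\ge f/16-\Delta\ge f/20$.

Suppose next that $W<12\sigma/\sqrt f$. The values of $\omega_t$ for which some $|H_k|<f/8$ have total length at most $f/2$. They are avoided with probability at least $1/2$. Then (5), with $\kappa=f/9$, gives

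$$d'\le\exp\big(-f^4/(108\sigma)^2\big)+\Delta\le\sigma^3$$

for small $\sigma$. This proves Step 3.

We apply Step 3 repeatedly during the first $\tau^{1/3}/2$ steps, and then apply Steps 2 and 1. Let $t_0$ be the first time at which $d\le\tau^{-2}$. We conclude that $t_0\le\tau^{1/3}$ with probability $1-o(1)$. At that time,

$$u=o(1),\qquad v=\gamma-o(1),\qquad V(z)=O(\tau^{-2/3}).$$

Put $\kappa=\tau^{-3/5}$ and $\lambda=\tau^{-2}$. Condition (8) holds, because $\kappa^2/(V(z)^2+\lambda)$ is at least of order $\tau^{2/15}$. We start a reduced orbit at the pure state nearest to $s(t_0)$. Since $t_0$ is a stopping time, the remaining thresholds are still independent and uniform. It suffices to show that, with probability $1-o(1)$, this orbit reaches $\xi$ before time $\tau$ and has margin at least $\kappa$.

**Step 4. A slowly depressed class stops firing without a marginal step.**

Consider a firing class in the reduced orbit. Let $w$ be its average of $z$, and suppose that its input is

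$$H=(w-w_*)+(\omega_t-\sigma),\qquad\tfrac12\le w_*\le1 .\tag{14}$$

Let $t_1$ be the first time at which $w<w_*+\kappa$, and put $n=\lceil\tau^{11/20}\rceil$. Before $t_1$ we have $H\ge\kappa$. Each step lowers $w$ by $\Gamma w/\tau$, which is at least $1/\tau$ unless $w<1/4$. Therefore $w\le w_*+\kappa-j/\tau$ at time $t_1+j$ for $j\le n$, as long as the class keeps firing.

The conditional probability that $H<0$ at that time is at least $j/\tau-\kappa$. The class survives all these steps with probability at most $\exp(-\tau^{1/10}/3)$. The probability that $|H|<\kappa$ at one of them is at most $2(n+1)\kappa/f=O(\tau^{-1/20})$.

Thus, with probability $1-o(1)$, the class stops within $n+1$ steps after $t_1$, and $|H|\ge\kappa$ until it stops. The resources change by $o(1)$ during these steps.

**Step 5. The reduced orbit reaches the target.**

If the state at $t_0$ is $\xi$, it stays there with margin at least $\sigma$. Otherwise the table shows that it reaches $\bar\xi$ within two steps, with inputs of modulus at least $\sigma$.

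In $\bar\xi$ we have $H_1\le-1$, and $H_0$ has the form (14) with $w=v$ and $w_*=v_*:=1-2f-\sigma$. By Step 4, the state collapses to $\mathbf 0$ at $v=v_*+o(1)$. Let $v_0$ be the value of $v$ on entry. The number of steps spent in $\bar\xi$ is

$$\ell=\frac\tau\Gamma\big(\ln(v_0/v_*)+o(1)\big),$$

which is less than $\tau/2$ for large $\gamma$.

Class $1$ is silent during these steps. We use only $v_0\ge\gamma/2-o(1)$ and $v_*\le1$. At the collapse,

$$u\ge\gamma(1-a^\ell)\ge\gamma\big(1-(2/\gamma)^{1/\Gamma}\big)-o(1).$$

The main term grows like $\ln\gamma$, so $u\ge2$ for large $\gamma$.

The state $\mathbf 0$ is followed by $\mathbf 1$. There,

$$H_1\ge1-o(1),\qquad H_0\le v_*-1+2f-\sigma+o(1)=-2\sigma+o(1).$$

The next state is $\xi$, which is absorbing with margin at least $\sigma$. Lemma 2 gives $\|s(t)-\xi\|_1\le\tau^{-2}$ for all $t\ge\tau$. This proves (a).

**Step 6. Sustained cues.**

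In (b), we have $y(0)=s(0)$, so $H_k=r_k-2r+\omega_0$ and $W\le\tau^{-2/3}$. With probability $1-O(\kappa)$, both inputs have modulus at least $\kappa$. By (5), $s(1)$ is then within $\lambda$ of a pure state. This state is not $\bar\xi$, because $H_1>H_0$. Moreover, $z(1)=z(0)$, so

$$V(z(1))=O(\tau^{-2/3}),\qquad v\ge\gamma/2,\qquad v-u\ge\gamma m .$$

Condition (8) holds again. The reduced orbit is either at $\xi$, or it is at $\mathbf 1$ after at most one more step.

In the state $\mathbf 1$, the input $H_1$ has the form (14) with $w=u$ and $w_*=u_*:=1-\sigma$. Also $H_0\ge v-u_*$. The ratio $u/v$ stays constant and is at most $(1+m)^{-1}+o(1)$. By Step 4, class $1$ stops while $H_0$ is still bounded below by a positive constant. The orbit enters $\bar\xi$, and there are two cases.

- If $u\le u_*$ at the start of the burst, the orbit enters $\bar\xi$ with $v\ge\gamma/2-o(1)$. Step 5 applies directly.
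- Otherwise it enters with $u=u_*+o(1)$ and $v\ge u_*=v_*+2f$. It stays for a time of order $\tau$, so $u$ rises above $u_*$ by a positive constant. At the next burst, $H_1\ge u-u_*$ is bounded below by a positive constant. As in Step 5, $H_0\le-2\sigma+o(1)$.

In both cases the orbit reaches $\xi$. Class $0$ fires at all but $O(1)$ of the steps before that. Hence the total time is at most $(\tau/\Gamma)\ln(2\gamma)+o(\tau)<\tau$. Lemma 2 proves (b). ∎

The tolerance on $z(0)$ in part (a) has two consequences. First, starting from the trace, the disturbance may control all neurons for up to $\tau^{1/3}/(\gamma\Gamma)$ consecutive steps. Second, the correction can be repeated. After a recovery the error is at most $\tau^{-2}$. By (15), $\|z-z^\xi\|_2=O(1/\tau)$ after $O(\tau\log\tau)$ further steps, so the assumption of (a) holds again.

## 7 Discussion

We investigated the basin of attraction of a memory when the synaptic resources carry the trace of that memory. At a small loading rate, the model with depression and inhibition can survive $D$ steps of silence, for an open set of parameters, exactly when $\gamma(1-f)(1-1/\tau)^D>1$. Under the assumptions of Theorem 3, each of extensively many memories attracts every neuronal state with probability close to one. The basins do not conflict, because different memories have different traces. A network with fixed synapses cannot have this property for even two well-separated memories, whatever its weights and its activity control.

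The mechanism differs from storage by facilitation in a way that could be observed. Before the pattern returns, the network visits its complement. In Theorem 3, the duration of this visit is set by the time needed to deplete the synapses.

The results have limits. We did not compute the largest admissible loading rate, and we do not claim that it approaches the usual storage capacity. The proofs use synchronous updating and the signed weights of the covariance rule. Theorem 3 gives no numerical values for the required $\gamma$ and $\tau$. The fluctuating threshold is used to dislodge spurious states and to avoid a marginal step at the collapse of the complement. We do not know whether a constant threshold can also correct every state.

## References

Abbott, L. F., Varela, J. A., Sen, K., and Nelson, S. B. (1997). Synaptic depression and cortical gain control. *Science*, 275:220–224.

Bibitchkov, D., Herrmann, J. M., and Geisel, T. (2002). Pattern storage and processing in attractor networks with short-time synaptic dynamics. *Network: Computation in Neural Systems*, 13:115–129.

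Hara, Y. and Kabashima, Y. (2026). DMFT analysis of Hopfield network with plasticity. arXiv:2605.22254.

Khanjanianpak, M. and Valizadeh, A. (2026). Activity regeneration from silent states in neuronal networks with transient synaptic memory. arXiv:2607.14000.

Komlós, J. and Paturi, R. (1988). Convergence results in an associative memory model. *Neural Networks*, 1:239–250.

Matsumoto, N., Ide, D., Watanabe, M., and Okada, M. (2005). Short-term synaptic depression improves error-correcting ability in cortical circuits. arXiv:cond-mat/0505749.

Mongillo, G., Barak, O., and Tsodyks, M. (2008). Synaptic theory of working memory. *Science*, 319:1543–1546.

Murata, S., Otsubo, Y., Nagata, K., and Okada, M. (2014). Oscillations in spurious states of the associative memory model with synaptic depression. arXiv:1405.2165.

Newman, C. M. (1988). Memory capacity in neural network models: rigorous lower bounds. *Neural Networks*, 1:223–238.

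Noest, A. J., van Ee, R., Nijs, M. M., and van Wezel, R. J. A. (2007). Percept-choice sequences driven by interrupted ambiguous stimuli: a low-level neural model. *Journal of Vision*, 7(8):10.

Pantic, L., Torres, J. J., Kappen, H. J., and Gielen, S. (2002). Associative memory with dynamic synapses. *Neural Computation*, 14:2903–2923.

Torres, J. J., Pantic, L., and Kappen, H. J. (2002). Storage capacity of attractor neural networks with depressing synapses. *Physical Review E*, 66:061910.

Tsodyks, M. and Markram, H. (1997). The neural code between neocortical pyramidal neurons depends on neurotransmitter release probability. *Proceedings of the National Academy of Sciences*, 94:719–723.

Vershynin, R. (2018). *High-Dimensional Probability*, first edition. Cambridge University Press.

## Appendix. Derivation of the Error Bounds

**Proof of Lemma 1.** Estimates that hold for all states at once go back to Newman (1988) and to Komlós and Paturi (1988). We obtain ours from two standard results (Vershynin, 2018, Theorems 4.6.1 and 8.3.23).

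1. Let an $N\times n$ matrix have independent, centered, isotropic rows of sub-Gaussian norm at most $K$. With probability at least $1-2e^{-t^2}$, its singular values lie within $C_0K^2(\sqrt n+t)$ of $\sqrt N$.
2. Take $N$ independent samples from one distribution and a class of sets of VC dimension $n\ge1$. The expected supremum, over the class, of the absolute difference between frequency and probability is at most $C_0\sqrt{n/N}$.

Here $C_0$ is an absolute constant.

We apply the first result to the rows $(1,\eta_i^1,\dots,\eta_i^p)$, with $t=\sqrt{\alpha N}$. Multiplying each row by an independent random sign centers it and leaves the singular values unchanged. The sub-Gaussian norm is bounded in terms of $f$. Thus, with high probability, the Gram matrix of $\mathbf 1,\eta^1,\dots,\eta^p$ for the inner product $\langle\phi\psi\rangle$ is within $O(\sqrt\alpha)$ of the identity in operator norm.

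It follows that $\langle\eta^\mu\rangle=O(\sqrt\alpha)$ and $W(\phi)\le(1+O(\sqrt\alpha))\|\phi\|_2$. A bounded vector $\psi$ that is constant on each class is a bounded linear combination of $\mathbf 1$ and $\eta^\mu$. Hence $W(\psi)=O(\sqrt\alpha)$. The triangle inequality proves (i).

The argument of $\Theta$ in equation (1), multiplied by $\Gamma$, is

$$\sum_\nu\eta_i^\nu\langle\eta^\nu y\rangle+c\langle y\rangle-\vartheta(\langle s\rangle)-\frac{y_i}N\Big(c+\sum_\nu(\eta_i^\nu)^2\Big).$$

The last term is $O(\alpha)$. By (i), for $i$ in class $k$ the whole expression equals

$$H_k+\sum_{\nu\ne\mu}\eta_i^\nu\langle\eta^\nu y\rangle+O(\sqrt\alpha),$$

uniformly in $i$, $s$ and $z$.

The vectors $(\xi_i^1,\dots,\xi_i^p)$ are independent samples from the cube $\{0,1\}^p$. On this cube, every set of the form $\{\xi^\mu=k,\ \sum_{\nu\ne\mu}w_\nu\eta^\nu\ge h\}$ is cut out by a single half-space. To see this, give the coordinate $\mu$ a large coefficient of the appropriate sign. Half-spaces have VC dimension $p+1$.

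By the second result and the bounded differences inequality, with high probability all these sets have frequencies within $O(\sqrt\alpha)$ of their probabilities. The coordinate $\mu$ is independent of the others. Dividing by the relative size of the class proves (ii). ∎

**Proof of (5)–(7).** Inequality (5) is Hoeffding's inequality, since $2f(1-f)\ge f$. Inequality (6) is Cantelli's inequality.

For (7), we may assume $W>0$. If $f\le1/3$, then $\mathrm E(\hat\eta^\nu)^4\le1/f$ and $3\le1/f$, so $\mathrm EZ^4\le W^4/f$. Hölder's inequality gives

$$\mathrm E|Z|\ge\frac{(\mathrm EZ^2)^{3/2}}{(\mathrm EZ^4)^{1/2}}\ge\sqrt f\,W .$$

Since $Z$ is centered, $\mathrm E\max(Z,0)\ge\sqrt f\,W/2$. By the Cauchy–Schwarz inequality, the same expectation is at most

$$\sqrt f\,W/4+W\,\mathrm P\big(Z\ge\sqrt f\,W/4\big)^{1/2}.$$

This proves (7). ∎

**Proof of Lemma 2.** For any two spike sequences, equation (3) gives

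$$z'-z^{*\prime}=(a-Us)(z-z^*)-U(1+z^*)(s-s^*).$$

Therefore

$$\|z'-z^{*\prime}\|_1\le a\|z-z^*\|_1+U\Gamma\|s-s^*\|_1 .\tag{15}$$

Assume that $\|s-s^*\|_1\le\lambda$ up to time $t$. Summing (15) gives $\|z-z^*\|_1\le\gamma\Gamma\lambda$. Hence

$$\|y-y^*\|_1\le\Gamma^2\lambda,\qquad\|y-y^*\|_2^2\le\Gamma^3\lambda,\qquad H_k-H_k^*=O(\lambda).$$

On each class, $y^*(t)$ is an affine function of $z(0)$, with slope in $[0,1]$ and intercept in $[0,\Gamma]$. Lemma 1(i) then gives

$$W(y)\le V(z(0))+\Gamma^{3/2}\sqrt\lambda+2\Delta .$$

Condition (8) implies $\Delta\le\lambda$. For large $C_1$, the input $H_k$ has the sign of $H_k^*$ and satisfies $|H_k|-\Delta\ge\kappa/2$. By Lemma 1(ii) and (5), the fraction of each class that differs from $s^*(t+1)$ is at most

$$\exp\big(-f\kappa^2/(4W(y)^2)\big)+\Delta .$$

By (8), this is at most $\lambda$ when $C_1$ is large. None of the constants depends on $t$, or on $\tau$ at fixed $\gamma$. Induction completes the proof. ∎
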